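\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE\bf Cold-Started Instant MPC with Inequality Constraints Semiglobally Stabilizes Stabilizable Linear Systems at Any Given Optimizer Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instant model predictive control (iMPC) runs the primal-dual gradient flow of an MPC problem as a dynamic controller. This paper shows that it needs neither a stable plant nor a fast flow when the prediction step is short and the horizon is long. We consider a stabilizable linear plant, a strongly convex stage cost, and convex stage constraints that hold strictly at the origin, under global Lipschitz bounds. The flow is projected onto the prediction model. It uses no shift, no terminal cost or constraint, and no regularization of the inequality multipliers. Given a ball of initial plant states and an upper bound on the speed of the flow, one choice of step and horizon gives exponential convergence from the zero controller state at every speed up to that bound, however small. Feasibility and constraint qualifications are not assumed, so the flow need not be contracting. The constraints may be violated during a transient of bounded length. Convergence also holds for the original algorithm of Yoshida, Inoue, and Hatanaka when its gain $\beta$ is large and, for stable plants, for a variant that respects input constraints at all times. The proof rests on a dissipation inequality for the mismatch between the evolution of the plan in time and its shift along the horizon.
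\end{abstract}

\section{INTRODUCTION}

Model predictive control (MPC) computes its input from a constrained optimal control problem, and solving this problem online is often the main obstacle to using it. Yoshida, Inoue, and Hatanaka \cite{YIH} proposed to dispense with the solver. Their \emph{instant} MPC (iMPC) connects the primal-dual gradient flow \cite{AHU,CMC} of the problem directly to the plant. They proved stability under a matrix inequality that requires a stable plant. They left two problems open: to treat unstable plants, and to find a less conservative analysis. Indeed, their best simulation uses a large value of a gain $\beta$ for which the inequality fails.

Stability with incomplete optimization has mostly been proved in three ways. The first makes the optimizer fast relative to the plant, so that it tracks the exact solution \cite{NLK,LNK,ZTD,SKKM,CBD,DCN}. The second relies on dissipativity or passivity of the plant \cite{YIH,MKK,GS}; see also \cite{vdS}. The third shifts the previous plan along the horizon and enforces a decrease of the cost, with feasible plans \cite{SMR} or relaxed barriers \cite{FE}. None of them covers a primal-dual flow that is slow, is not shifted, and controls a general plant.

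This paper treats that case. For every stabilizable plant and every given speed, we prove that iMPC with projection onto the prediction model brings any given ball of plant states to the origin from the zero controller state, provided the prediction step is short and the horizon is long. The cost and constraints are stagewise and convex, with Lipschitz gradients, and the constraints are inactive at the origin. We then transfer the result to the algorithm of \cite{YIH} with large $\beta$. In this setting, these results answer both problems of \cite{YIH}. The main difficulty is that the inequality multipliers are pure integrators. For a frozen plant state the flow may have many equilibria or none, so there may be no solution to track. We apply dissipativity to a different quantity, namely the failure of the plan to move along the horizon as time passes.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:impc} describes the controllers and gives the results. Section~\ref{sec:examples} contains two analytical examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.
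\smallskip

Notation: $|\cdot|$ is the Euclidean or spectral norm, and $\Delta\in(0,1]$ is the prediction step. For a stacked vector $q=(q_0,\dots,q_{N-1})$,
\[
\langle q,q'\rangle:=\Delta\sum_k q_k^\top q_k',\quad
\|q\|:=\langle q,q\rangle^{1/2},\quad
\|q\|_\infty:=\max_k|q_k|,\quad
Sq:=(q_1,\dots,q_{N-1},0).
\]
For $\mu\ge0$, the vector $[g]^+_\mu$ has entries $g_i$ if $\mu_i>0$ and $\max\{0,g_i\}$ if $\mu_i=0$. Differential relations hold almost everywhere.

\section{Problem Statement}\label{sec:problem}

\subsection{Plant System}

The plant is
\begin{equation}
\dot x=A_cx+B_cu,\qquad x\in\R^n,\quad u\in\R^m. \label{plant}
\end{equation}

\begin{assumption}\label{as:plant}
The pair $(A_c,B_c)$ is stabilizable.
\end{assumption}

\subsection{Discrete-time MPC Framework}

As in \cite{YIH}, predictions use $A:=e^{A_c\Delta}$ and $B:=\int_0^\Delta e^{A_cs}ds\,B_c$. There are $N\ge2$ stages, and $T:=N\Delta$ is the horizon. A \emph{plan} is a vector $z=(z_0,\dots,z_{N-1})$ with $z_k=(u_k,x_{k+1})$. We write $x_0:=x$ for the plant state and $Ez:=u_0$. The MPC problem is
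\begin{subequations}\label{ocp}
\begin{align}
\text{minimize}\quad& f(z):=\textstyle\sum_{k}\ell(z_k)\\
\text{subject to}\quad& g(z):=(c(z_k))_k\le0,\\
& h(z,x):=(Ax_k+Bu_k-x_{k+1})_k=Hz+Vx=0.
\end{align}
\end{subequations}
Here $Vx=(Ax,0,\dots,0)$, and $H$ has full row rank. There is no terminal cost or constraint.

\begin{assumption}\label{as:cost}
The function $\ell$ is $\rho$-strongly convex, $\nabla\ell$ is $L$-Lipschitz, and $\nabla\ell(0)=0$. The components of $c$ are convex, $c(0)<0$, and $\nabla c$ is $L$-Lipschitz and bounded by $L$.
\end{assumption}

Positive definite quadratic costs and polyhedra with the origin in their interior satisfy this assumption. The constraints may involve the states, the inputs, or both. Problem \eqref{ocp} is not assumed to be feasible. We fix $b>0$ such that $c_i(0)\le-2b$ for all $i$, and put $\eta:=b/L$.

\section{Instant Model Predictive Control}\label{sec:impc}

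We first describe the idea. The stages $1,2,\dots$ of a running optimizer form a copy of the same optimizer, driven by the predicted state $x_1(t)$. Since $x_1(t)$ is almost equal to $x(t+\Delta)$, the shifted plan $Sz(t)$ and the later plan $z(t+\Delta)$ are responses of one monotone system to almost the same input. Their difference therefore has a finite energy budget, whether or not the plant is stable. The plan thus shifts itself, and the plant follows what was predicted for it.

\subsection{Realizations of Instant MPC}

Let $\kappa>0$ be the \emph{speed} of the optimizer. With parameters $\alpha>0$ and $\beta\ge0$, consider
\begin{subequations}\label{orig}
\begin{align}
\dot z&=-\kappa\big(\nabla f(z)+\nabla g(z)\mu\big)-(1+2\alpha\beta)H^\top(\lambda+\beta\dot\lambda),\qquad u=Ez,\\
\dot\mu&=\kappa[g(z)]^+_\mu,\\
\dot\lambda&=(1+\alpha\beta)^{-1}\big(h(z,x)-\alpha\lambda\big).
\end{align}
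\end{subequations}
This is the algorithm of \cite{YIH} applied to $\kappa f$ and $\kappa g$. We return to it in Section~\ref{sec:orig}. First we study controllers whose plan always obeys the prediction model:
\begin{subequations}\label{ctrl}
\begin{align}
z&=\Gamma v+\Psi Vx,\qquad u=Ez,\\
\dot v&\in-\kappa\Gamma^\top\big(\nabla f(z)+\nabla g(z)\mu\big)-\cN(v),\\
\dot\mu&=\kappa[g(z)]^+_\mu. \label{dual}
\end{align}
\end{subequations}
We consider two realizations.
\begin{itemize}
\item[(P)] \emph{Projected realization.} Here $\Psi:=-H^\top(HH^\top)^{-1}$, and $\Gamma:=I+\Psi H$ is the orthogonal projector onto $\ker H$. We take $v\in\ker H$ and $\cN(v):=\{0\}$. This projection was proposed for iMPC in \cite{YIH} and used in \cite{MKK}. In \eqref{ctrl} both gradients are evaluated at the projected plan.
\item[(S)] \emph{Saturated realization, for Hurwitz $A_c$ only.} Let $U\subset\R^m$ be closed and convex with $0\in U$. We take $v\in U^N$, and $\cN(v)$ is the normal cone of $U^N$. The plan $\Gamma v+\Psi y$ is defined by $u_k=v_k$ and the recursion $x_{k+1}=Ax_k+Bu_k+y_k$ started from zero. Thus $u(t)\in U$ for all $t$.
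\end{itemize}
In both cases $H\Gamma=0$ and $H\Psi=-I$. Every plan with $Hz+y=0$ equals $\Gamma\Lambda z+\Psi y$, where $\Lambda:=\Gamma$ in (P) and $\Lambda z:=(u_k)_k$ in (S). In particular $v=\Lambda z$, and $|\Lambda|\le1$.

The control system formed by \eqref{plant} and \eqref{ctrl} is denoted by $\Sigma$. A \emph{cold start} means $v(0)=0$ and $\mu(0)=0$. Each closed loop above consists of a locally Lipschitz field of linear growth and the normal cone of a closed convex set. Hence it has unique global solutions, whose derivative is almost everywhere the projection of the field onto the tangent cone \cite{Brezis}.

\subsection{Equilibrium Analysis}

Since $\nabla\ell(0)=0$ and $c(0)<0$, the origin is an equilibrium of $\Sigma$. For frozen $x$, the controller \eqref{ctrl} is the primal-dual flow of \eqref{ocp} written in the variable $v$, with the constraints $u_k\in U$ added in (S). Its equilibria are therefore exactly the KKT points of that problem. There are none when the problem is infeasible.

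We will use one estimate for the multipliers repeatedly. Since $\mu_k\ge0$, we have $\mu_k^\top\dot\mu_k=\kappa\mu_k^\top c(z_k)$ and $\mu_k^\top c(0)\le-2b|\mu_k|$. Hence
\begin{equation}
\ddt|\mu_k|\le\kappa\big(L|z_k|-2b\big)\qquad\text{whenever }\mu_k\ne0. \label{mu}
\end{equation}
While $|z_k|\le\eta$, the norm $|\mu_k|$ decreases at rate at least $\kappa b$ until it vanishes, and then it stays zero.

\subsection{Dissipativity of the Shift Mismatch and Stability Assurance}

We call
\begin{equation}
z=\Gamma v+\Psi y,\qquad \dot v\in-\kappa\Gamma^\top\big(\nabla f(z)+\nu\big)-\cN(v) \label{primal}
\end{equation}
the \emph{primal flow} with continuous inputs $(y,\nu)$. In $\Sigma$ the inputs are $y=Vx$ and $\nu=\nabla g(z)\mu$. The first lemma is a principle of optimality for the running algorithm.

\begin{lemma}\label{lem:shift}
Let $z$ solve \eqref{primal} with inputs $(Vx,\nu)$, where $x$ is locally absolutely continuous, and let $1\le i\le N-1$. Let $y^{(i)}$ have the block $Ax_i$ at stage $0$, the block $-Ax_N$ at stage $N-i$, and zeros elsewhere. Then $S^iz$ solves \eqref{primal} with inputs $(y^{(i)},S^i\nu)$. If $\nu=\nabla g(z)\mu$ and $(z,\mu)$ satisfies \eqref{dual}, then $S^i\nu=\nabla g(S^iz)S^i\mu$ and $(S^iz,S^i\mu)$ satisfies \eqref{dual}.
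\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:shift}.
\end{IEEEproof}

Along a solution of $\Sigma$, define the \emph{shift mismatch} and its storage function by
\[
e^z(t):=z(t+\Delta)-Sz(t),\qquad e^\mu(t):=\mu(t+\Delta)-S\mu(t),\qquad
\cS:=\tfrac12\|\Lambda e^z\|^2+\tfrac12\|e^\mu\|^2.
\]

\begin{lemma}\label{lem:diss}
With $\delta(t):=\Psi\big(Vx(t+\Delta)-y^{(1)}(t)\big)$, it holds that $e^z=\Gamma\Lambda e^z+\delta$ and
\begin{equation}
\dot\cS\le-\kappa\rho\|e^z\|^2+\kappa L\big(1+\|\mu\|_\infty\big)\|\delta\|\big(\|e^z\|+\|e^\mu\|\big). \label{diss}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:diss}.
\end{IEEEproof}

Energy enters \eqref{diss} only through $\delta$, that is, through the last predicted state $x_N$ and the one-step prediction error
\begin{equation}
x(t+\Delta)-x_1(t)=\int_0^\Delta e^{A_c(\Delta-s)}B_c\big(u(t+s)-u(t)\big)ds. \label{onestep}
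\end{equation}
The first is made small by a long horizon and the second by a short step. The plant does not have to absorb any of this energy.

The next lemma treats the loop without multipliers. We write
\[
Y:=|x|+\|z\|_\infty,\qquad [q]_t:=\sup_{0\le s\le t}e^{\varsigma s}|q(s)|,
\]
where the rate $\varsigma\ge0$ is specified in each use. For $z$, $\nu$, and $\mu$, the bracket is taken with $\|\cdot\|_\infty$.

\begin{lemma}\label{lem:iss}
There are positive constants $\Delta_0$, $T_0$, $C$, and $\sigma\le1$ with the following property. Let $\Delta\le\Delta_0$, $T\ge T_0$, $\kappa>0$, and $0\le\varsigma\le\sigma\min\{1,\kappa\}$. If $z$ solves \eqref{primal} with inputs $(Vx,\nu)$ and $\dot x=A_cx+B_cEz+d$ with $d$ continuous, then
\begin{equation}
[Y]_t\le C\big(Y(0)+[d]_t+[\nu]_t\big),\qquad t\ge0. \label{iss}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendices~\ref{app:local} and~\ref{app:iss}.
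\end{IEEEproof}

This lemma does not settle the constrained case, since \eqref{dual} has no finite gain from $z$ to $\mu$. Lemma~\ref{lem:diss} supplies the missing information. Its energy budget confines the nonzero multipliers to a bounded initial part of the horizon and then forces them to become small. This leads to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:cost} hold, and consider realization (P), or realization (S) if $A_c$ is Hurwitz. There are $\theta,\sigma>0$ such that, for all $R>0$ and $\bar\kappa>0$, there exist $\Delta_1,t_*,C_*>0$ with the following property. If
\begin{equation}
\Delta\le\Delta_1,\qquad N\Delta\ge\frac2\theta\ln\frac1\Delta, \label{design}
\end{equation}
then for every speed $\kappa\in(0,\bar\kappa]$ the origin of $\Sigma$ is locally exponentially stable, and every cold start with $|x(0)|\le R$ satisfies
\begin{equation}
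|x(t)|+\|z(t)\|_\infty+\|\mu(t)\|_\infty\le C_*e^{-\sigma\min\{1,\kappa\}t}|x(0)|,\qquad t\ge0. \label{decay}
\end{equation}
Moreover, $c(u(t),x(t))<0$ for all $t\ge t_*$, and $\mu$ vanishes after a finite time.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

We compare the theorem with the closest work. The certificate of \cite{YIH} is global and tolerates model errors, and \cite{MKK} observed that it does not depend on the speed. However, it needs a stable or prestabilized plant and a matrix inequality coupling that plant with the controller. Theorem~\ref{thm:main} has no such condition. Dynamically embedded MPC \cite{NLK} admits unstable plants but needs a sufficiently fast flow. The results in \cite{LNK,ZTD,SKKM,CBD,DCN} use an optimizer that contracts to a Lipschitz solution map, and need enough iterations per unit of plant time. For the single-iteration schemes in \cite{ZTD,CBD}, this is achieved by fast sampling. Here $\Delta$ is only the step of the prediction grid, and decreasing it leaves $\kappa$ unchanged.

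Two tools in the proof are borrowed. The function $\cS$ is modeled on the Krasovskii-type functions of \cite{FP,KCPKS}, with the time derivative replaced by the shift mismatch. The exponential weights in Appendix~\ref{app:local} follow the Combes--Thomas argument \cite{CT}; see \cite{GSS} for a similar scaling in optimal control.

\begin{remark}[Role of the projection]
In (P) the input contains the direct term $E\Psi Vx$, which is the linear-quadratic feedback with identity weights. It depends on neither $\ell$ nor $c$. The part of the controller that optimizes $\ell$ and enforces $c$ runs at speed $\kappa$. A stable inner loop does not by itself give stability at every speed, as Section~\ref{sec:newton} shows.
\end{remark}

\begin{remark}[Robustness]
If there are no constraints $c$, Lemma~\ref{lem:iss} gives global exponential stability for all $\kappa>0$ with one choice of $(\Delta,N)$. The gains from plant disturbances $d$ and gradient errors $\nu$ do not depend on $\kappa$. Theorem~\ref{thm:main} itself concerns the undisturbed plant.
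\end{remark}

\subsection{Extension to the Original Algorithm}\label{sec:orig}

Realization (P) is the limit of \eqref{orig} as $\beta\to\infty$. A large $\beta$ speeds up only the enforcement of the linear equation $h=0$.

\begin{theorem}\label{thm:orig}
Let Assumptions~\ref{as:plant} and~\ref{as:cost} hold, and let $R,\bar\kappa,\alpha>0$. Let $(\Delta,N)$ satisfy \eqref{design} for realization (P). Then there is $\beta_0$ such that, for all $\beta\ge\beta_0$ and $\kappa\in(0,\bar\kappa]$, the origin of \eqref{plant}, \eqref{orig} is locally exponentially stable and attracts every solution with $|x(0)|\le R$ and $(z,\mu,\lambda)(0)=0$. If there are no constraints $c$, then \eqref{design} can be replaced by $\Delta\le\Delta_0$ and $T\ge T_0$, and the origin is globally exponentially stable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:orig}.
\end{IEEEproof}

\section{Analytical Examples}\label{sec:examples}

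\subsection{A Contracting Optimizer Can Destabilize a Stable Plant}\label{sec:newton}

Let
\[
A_c=\begin{bmatrix}-\epsilon&1\\0&-\epsilon\end{bmatrix},\qquad B_c=\begin{bmatrix}0\\1\end{bmatrix},\qquad \ell=\tfrac12|\cdot|^2,
\]
with $\epsilon>0$ and no constraints. Realization (S) with $U=\R$ is the gradient flow in the inputs. For a short step and a long horizon, Lemma~\ref{lem:iss} shows that it is stabilizing at every speed.

The Newton flow for the same cost is $\dot v=-\kappa(v-v^*(x))$, where $v^*(x)$ is the minimizer. It is contracting and has the same equilibrium. Its first component is $\dot u=-\kappa(u+K_{\rm mpc}x)$. If $\Delta\to0$ and $T\to\infty$, and then $\epsilon\to0$, the gain $K_{\rm mpc}$ tends to the linear-quadratic gain $[1\ \ \sqrt3]$ of the double integrator. The characteristic polynomial for $(x,u)$ tends to
\[
s^3+\kappa s^2+\sqrt3\,\kappa s+\kappa,
\]
which has roots with positive real part when $\kappa<1/\sqrt3$. Hence, for small $\epsilon$, the Newton flow with $\kappa=1/2$ is destabilizing for all sufficiently short steps and long horizons. Stability of the plant and contraction of the optimizer thus do not imply the results above.

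\subsection{Limits of the Main Theorem}

Let $\dot x=x+u$, $\ell=\frac12|\cdot|^2$, and $c(u,x)=(u-1,-u-1)$. No input with $|u|\le1$ brings a state $x(0)>1$ to the origin. Theorem~\ref{thm:main} covers such states, so transient constraint violation cannot be excluded under its hypotheses.

Nor can the theorem be made global in the state of $\Sigma$. The MPC law $u^*(x)$ is continuous and bounded by one. Near zero it is linear, with a slope that tends to $-(1+\sqrt2)$ as $\Delta\to0$ and $T\to\infty$. For short steps and long horizons, $x+u^*(x)$ therefore has a zero in $(0,1]$. This zero and its KKT point form a nonzero equilibrium of $\Sigma$ in realization (P), for every $\kappa$. Some restriction on the initial controller state is thus necessary.

\section{Concluding Remarks}\label{sec:conclusion}

With a short prediction step and a long horizon, cold-started iMPC stabilizes any stabilizable linear plant on a prescribed ball, and no lower bound on the optimizer speed is needed. Under Assumption~\ref{as:cost}, this holds with unregularized inequality multipliers and without feasibility, both for the projected flow and for the original algorithm with large $\beta$.

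The thresholds $\Delta_1$ and $\beta_0$ come from Gronwall estimates and are not intended as design values. We have not shown that the transient violation or the loss in cost is small, and we do not know whether the bound $\bar\kappa$ can be removed for feasible initial states.

\appendices

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

The prediction equations for $z$ give $HS^iz+y^{(i)}=0$. Since $\nabla\ell(0)=0$, we have $S^i\nabla f(z)=\nabla f(S^iz)$. We also use that $S$ commutes with block upper triangular Toeplitz matrices.

In (P), $\ker\Gamma$ is the range of $H^\top$. Hence an absolutely continuous $z$ with $Hz+y=0$ solves \eqref{primal} if and only if $\dot z+\kappa(\nabla f(z)+\nu)$ lies in that range. The matrix $H^\top$ is block upper triangular Toeplitz, because
\[
(H^\top\lambda)_k=(B^\top\lambda_k,\ A^\top\lambda_{k+1}-\lambda_k),\qquad\lambda_N:=0.
\]
So $S^i$ preserves its range, which proves the claim.

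In (S), $\Gamma^\top$ is block upper triangular Toeplitz. Since $0\in U$, we have $S^iv\in U^N$ and $S^i\cN(v)\subset\cN(S^iv)$. Applying $S^i$ to the inclusion in \eqref{primal} proves the claim.

The statements about $\mu$ hold stage by stage. On the stages filled with zeros we use $[c(0)]_0^+=0$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:diss}}\label{app:diss}

Put $(z',\mu'):=(z,\mu)(t+\Delta)$ and $(z'',\mu''):=(Sz,S\mu)(t)$. By time invariance and Lemma~\ref{lem:shift}, both pairs satisfy \eqref{primal} and \eqref{dual}, with $y=Vx(t+\Delta)$ and $y=y^{(1)}(t)$, respectively. Subtraction gives $e^z=\Gamma\Lambda e^z+\delta$. Let
\[
G:=\nabla f(z')+\nabla g(z')\mu'-\nabla f(z'')-\nabla g(z'')\mu''.
\]
The map $\cN$ and the normal cone of the nonnegative orthant are monotone. Therefore
\[
\dot\cS\le-\kappa\langle e^z-\delta,G\rangle+\kappa\langle e^\mu,g(z')-g(z'')\rangle.
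\]
Convexity gives $\nabla g(z'')^\top e^z\le g(z')-g(z'')\le\nabla g(z')^\top e^z$. Since $\mu',\mu''\ge0$ and $\ell$ is strongly convex,
\[
\langle e^z,G\rangle-\langle e^\mu,g(z')-g(z'')\rangle\ge\rho\|e^z\|^2.
\]
Finally, $\|G\|\le L(1+\|\mu''\|_\infty)\|e^z\|+L\|e^\mu\|$ and $\|\mu''\|_\infty\le\|\mu(t)\|_\infty$. These estimates give \eqref{diss}. \hfill$\blacksquare$

\section{Estimates Uniform in the Step and the Horizon}\label{app:local}

In this appendix and the next, $C$ denotes constants that are independent of $\Delta$, $N$, $\kappa$, and the solution, and that may change from line to line. Note that $|A-I|+|B|\le C\Delta$.

\begin{lemma}\label{lem:local}
There is $\gamma>0$ such that, for all sufficiently small $\Delta$ and all $N$, the blocks of $\Psi$ and $\Gamma$ satisfy
\begin{equation}
|\Psi_{kj}|\le Ce^{-\gamma|k-j|\Delta},\qquad
|\Gamma_{kj}|\le C\big(1_{k=j}+\Delta e^{-\gamma|k-j|\Delta}\big). \label{local}
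\end{equation}
Moreover, $z=\Psi Vx$ satisfies $|z_{k+1}-z_k|\le C\Delta e^{-\gamma k\Delta}|x|$ for $k\le N-2$.
\end{lemma}

\begin{IEEEproof}
In (S) the claims follow from $|A^k|\le Ce^{-\gamma k\Delta}$. In (P), the plan $z=\Gamma q+\Psi y$ satisfies $Hz+y=0$ and $z=q-H^\top\pi/\Delta$ for some $\pi$. Write $q_k=(q_k^u,q_k^x)$. Then $u_k=q_k^u-B^\top\pi_k/\Delta$ and
\begin{equation}
x_{k+1}=Ax_k-BB^\top\pi_k/\Delta+a_k,\qquad
\pi_k=A^\top\pi_{k+1}+\Delta x_{k+1}+a_k', \label{bvp}
\end{equation}
where $a_k:=y_k+Bq_k^u$ and $a_k':=-\Delta q_k^x$, and where $x_0$ and $\pi_N$ are set to zero.

We estimate \eqref{bvp} for a general forcing $(a,a')=r+\Delta r'$. Put $F:=\sum_k|r_k|+\|r'\|$. Let $X$ be the sum of the norms $\|\cdot\|$ and $\|\cdot\|_\infty$ of the two sequences $(x_{k+1})_k$ and $(\pi_k)_k$. Summation by parts gives
\[
\mathcal E:=\Delta\sum_k\big(|x_{k+1}|^2+|B^\top\pi_k/\Delta|^2\big)
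=\sum_k\big(\pi_k^\top a_k-x_{k+1}^\top a_k'\big)\le XF.
\]
Choose $K$ such that $A_c+B_cK$ is Hurwitz. Since $A+BK=I+\Delta(A_c+B_cK)+O(\Delta^2)$, there is $c_0>0$ with $|(A+BK)^k|\le Ce^{-c_0k\Delta}$ for small $\Delta$. Rewrite \eqref{bvp} as
\begin{align*}
x_{k+1}&=(1-\Delta)x_k+\big\{(A-I+\Delta I)x_k-BB^\top\pi_k/\Delta\big\}+a_k,\\
\pi_k&=(A+BK)^\top\pi_{k+1}+\big\{\Delta x_{k+1}-K^\top B^\top\pi_{k+1}\big\}+a_k'.
\end{align*}
Each term in braces is $\Delta$ times a sequence whose norm $\|\cdot\|$ is at most $C\mathcal E^{1/2}$. Young's convolution inequality for these two stable recursions gives $X\le C(\mathcal E^{1/2}+F)$. Together with $\mathcal E\le XF$, this yields $X\le CF$.

Now let $(q,y)$ be supported at stage $j$, and multiply $(x_{k+1},\pi_k)$ by $e^{\gamma|k-j|\Delta}$, with $\gamma\le1$. The weighted sequences solve \eqref{bvp} with the same $(a,a')$ and an additional forcing $\Delta r'$. Here $\|r'\|\le C\gamma X$, where $X$ now refers to the weighted sequences. For small $\gamma$ this term is absorbed, and
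\[
|x_{k+1}|+|\pi_k|\le Ce^{-\gamma|k-j|\Delta}\big(|y_j|+\Delta|q_j|\big).
\]
This proves \eqref{local}. For $q=0$ and $y=Vx$, the equations \eqref{bvp} bound $|x_{k+2}-x_{k+1}|$ and $|\pi_{k+1}-\pi_k|$ by $C\Delta e^{-\gamma k\Delta}|x|$, which proves the last claim.
\end{IEEEproof}

For $\theta>0$, put $|q|_k:=\max_je^{-\theta|k-j|\Delta}|q_j|$.

\begin{lemma}\label{lem:gain}
There are $\theta\in(0,\gamma/8]$ and $a\in(0,1]$ such that the following holds for all sufficiently small $\Delta$, all $N$, and all $\kappa>0$. If $\tilde z,\tilde y,\tilde\nu$ are the differences between two solutions of \eqref{primal} and between their inputs, then
\begin{equation}
|\tilde z_k(t)|\le Ce^{-a\kappa t}|\tilde z(0)|_k
+C\sup_{0\le s\le t}e^{-a\kappa(t-s)}\Big(\sum_je^{-\theta|k-j|\Delta}|\tilde y_j(s)|+|\tilde\nu(s)|_k\Big). \label{gain}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\zeta_j$ be the difference of the two values of $\nabla\ell$ at stage $j$. Define
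\[
Q_j:=|\tilde z_j|^{-2}\big(\zeta_j^\top\tilde z_j\,I+\zeta_j\tilde z_j^\top-\tilde z_j\zeta_j^\top\big),
\]
with $Q_j:=\rho I$ if $\tilde z_j=0$. Then $Q_j\tilde z_j=\zeta_j$, $|Q_j|\le3L$, and $Q_j+Q_j^\top\succeq2\rho I$. Let $Q:={\rm diag}(Q_j)$, and let $\xi$ be the difference of the two states $v$. Put
\[
M:=\Gamma^\top Q\Gamma,\qquad r:=\Gamma^\top(Q\Psi\tilde y+\tilde\nu).
\]
In (P) we add $\rho(I-\Gamma)$ to $M$, which leaves $M\xi$ unchanged. In both cases $M+M^\top\succeq2\rho I$, and \eqref{local} gives $|M_{ij}|\le C(1_{i=j}+\Delta e^{-\gamma|i-j|\Delta/2})$. Since $\cN$ is monotone stage by stage,
\begin{equation}
\xi_j^\top\dot\xi_j\le-\kappa\,\xi_j^\top(M\xi+r)_j\qquad\text{for every }j. \label{stage}
\end{equation}

Fix $k$ and let $\Omega:={\rm diag}(e^{-2\theta|k-j|\Delta}I)_j$, so that $\|\Omega q\|\le C|q|_k$ once $\theta$ is fixed. For $\theta\le\gamma/8$, bounding row and column sums gives
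\[
|\Omega M\Omega^{-1}-M|\le C\Delta\sum_{l\ge1}e^{-\gamma l\Delta/2}\big(e^{2\theta l\Delta}-1\big)\le C\theta.
\]
Fix $\theta$ so that this is at most $\rho/2$. A weighted sum of \eqref{stage} then gives
\[
\ddt\|\Omega\xi\|\le-\tfrac12\kappa\rho\|\Omega\xi\|+C\kappa|r|_k.
\]
Next, $M_{kk}+M_{kk}^\top\succeq2\rho I$, and $\sum_{j\ne k}|M_{kj}||\xi_j|\le C\|\Omega\xi\|$ by the Cauchy--Schwarz inequality. So \eqref{stage} with $j=k$ gives
\[
\ddt|\xi_k|\le-\kappa\rho|\xi_k|+C\kappa\big(\|\Omega\xi\|+|r|_k\big).
\]
Integrating these two inequalities, with $a:=\min\{1,\rho/4\}$, we obtain
\[
|\xi_k(t)|\le Ce^{-a\kappa t}|\xi(0)|_k+C\sup_{s\le t}e^{-a\kappa(t-s)}|r(s)|_k.
\]
This holds for every $k$, and $e^{-\theta|k-j|\Delta}|q|_j\le|q|_k$. Hence the same bound holds for $|\xi(t)|_k$. By \eqref{local}, the maps $\Gamma$, $\Gamma^\top$, and $\Lambda$ are uniformly bounded in $|\cdot|_k$, and $|\Psi\tilde y|_k\le C\sum_je^{-\theta|k-j|\Delta}|\tilde y_j|$. Now $\xi(0)=\Lambda\tilde z(0)$ and $\tilde z=\Gamma\xi+\Psi\tilde y$ give \eqref{gain}.
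\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:iss}}\label{app:iss}

Let $\tau\ge1$ be a constant to be chosen. Put $p:=\lceil\tau/\Delta\rceil$, so that $\tau\le p\Delta\le2\tau$, and $\sigma:=\min\{a,1/\tau\}$. Assume $T\ge2\tau+1$. Constants $C_\tau$ may depend on $\tau$, whereas constants $C$ do not. Fix $t_1\ge0$, and put
\[
X:=[x]_{t_1},\qquad W:=Y(0)+[d]_{t_1}+[\nu]_{t_1}.
\]
Since $\varsigma\le a\kappa$, comparison with the zero solution in Lemma~\ref{lem:gain} gives
\begin{equation}
[z_k]_t\le C\big(W+e^{-\theta k\Delta}[x]_t\big),\qquad t\le t_1. \label{plan}
\end{equation}
It therefore suffices to prove $X\le C_\tau W$. By \eqref{plan}, the plant equation, and Gronwall's inequality, $Y(t)\le C_\tau W$ for $t\le\min\{t_1,2\tau\}$. We may thus assume $t_1>2\tau$.

By \eqref{plan}, $[\dot x]_{t_1}\le C(W+X)$. Applying Lemma~\ref{lem:gain} to $z(\cdot+s)$ and $z$ gives
\begin{equation}
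[u(\cdot+s)-u]_{t_1-s}\le C_\tau W+C\Delta X,\qquad0\le s\le\Delta. \label{osc}
\end{equation}
For $0\le i\le p$, let $\phi_i:=[x(\cdot+i\Delta)-x_i]_{t_1-i\Delta}$ be the error of the $i$-step prediction. Note that $\phi_0=0$. By Lemma~\ref{lem:shift}, we can apply Lemma~\ref{lem:gain} at stage $0$ to $z(\cdot+i\Delta)$ and $S^iz$. This gives
\begin{equation}
[u(\cdot+i\Delta)-u_i]_{t_1-i\Delta}\le C\phi_i+C_\tau\big(W+e^{-\theta T}X\big), \label{upred}
\end{equation}
which is trivial for $i=0$. Variation of constants gives
\begin{align*}
x(t+(i+1)\Delta)-x_{i+1}(t)={}&A\big(x(t+i\Delta)-x_i(t)\big)\\
&+\int_0^\Delta e^{A_c(\Delta-s)}\Big(B_c\big(u(t+i\Delta+s)-u_i(t)\big)+d(t+i\Delta+s)\Big)ds.
\end{align*}
With \eqref{osc} and \eqref{upred}, it follows that
\[
\phi_{i+1}\le(1+C\Delta)\phi_i+C_\tau\Delta\big(W+(\Delta+e^{-\theta T})X\big).
\]
Induction on $i$ yields $\phi_p\le C_\tau(W+(\Delta+e^{-\theta T})X)$.

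For $p\Delta\le t\le t_1$, compare $x(t)$ with $x_p(t-p\Delta)$. Since $e^{\varsigma p\Delta}\le e^2$, we have $e^{\varsigma t}|x(t)|\le e^2([x_p]_{t_1}+\phi_p)$. Using \eqref{plan} with $k=p-1$, we obtain
\[
X\le C_\tau W+\big(Ce^{-\theta\tau}+C_\tau(\Delta+e^{-\theta T})\big)X.
\]
Choose first $\tau$, and then $\Delta_0$ and $T_0$, so that the coefficient of $X$ is at most $1/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $\theta$ from Lemma~\ref{lem:gain} and $\sigma$ from Lemma~\ref{lem:iss}. Condition \eqref{design} gives $e^{-\theta T}\le\Delta^2$. In particular, decreasing $\Delta_1$ makes $T$ as large as needed.

\subsubsection*{Step 1 (A region of capture)}
Suppose that $Y(t_0)+\|\mu(t_0)\|_\infty\le\varepsilon$, where $\varepsilon\le\min\{b,\eta/2\}$. As long as $Y\le\eta$, inequality \eqref{mu} gives $\ddt|\mu_k|\le-\kappa b\le-\kappa|\mu_k|$ for every nonzero $\mu_k$. Since $\|\nabla g(z)\mu\|_\infty\le L\|\mu\|_\infty$, Lemma~\ref{lem:iss} then gives
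\begin{equation}
Y(t)+\|\mu(t)\|_\infty\le Ce^{-\sigma\min\{1,\kappa\}(t-t_0)}\big(Y(t_0)+\|\mu(t_0)\|_\infty\big). \label{capture}
\end{equation}
Fix $\varepsilon$ so that also $C\varepsilon\le\eta/2$. It does not depend on $\Delta$, $N$, or $\kappa$. By continuity, $Y\le\eta$ and \eqref{capture} hold for all $t\ge t_0$. Thus the origin is locally exponentially stable. Furthermore, $c(u,x)<0$ from time $t_0$ on, and $\mu$ vanishes in finite time. We say that such a solution is \emph{captured} at $t_0$.

\subsubsection*{Step 2 (Bounds on finite intervals)}
Consider a cold start with $|x(0)|\le R$ and $\kappa\le\bar\kappa$. From now on $C$ may depend on $R$ and $\bar\kappa$. Constants $C_1$ may also depend on a time $t_1$, but $C$ may not. Put
\[
P:=|x|+\max_ke^{\theta k\Delta}\big(|v_k|+|\mu_k|\big).
\]
By \eqref{local}, $|z_k|\le Ce^{-\theta k\Delta}P$ and $|\dot x|\le CP$. Projection onto a tangent cone does not increase the norm, so $|\dot v_k|\le C\kappa e^{-\theta k\Delta}P$. By \eqref{mu}, the same upper bound holds for $\ddt|\mu_k|$. Gronwall's inequality gives $P(t)\le e^{Ct}|x(0)|$. Hence, for $0\le t\le t_1+1$,
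\begin{equation}
|z_k(t)|+|\dot z_k(t)|\le C_1e^{-\theta k\Delta},\qquad
|v_k(t)|+|\mu_k(t)|\le C_1\kappa t\,e^{-\theta k\Delta}. \label{apriori}
\end{equation}
On an interval whose length is fixed independently of $t_1$, these bounds hold with a constant independent of $t_1$.

By $P(t)\le e^{Ct}|x(0)|$ and \eqref{capture}, it remains to show that the solution is captured by a time $t_*$ that does not depend on $\Delta$, $N$, $\kappa$, or $x(0)$.

\subsubsection*{Step 3 (Very small speeds)}
The system $\dot x=(A_c+B_cE\Psi V)x$ is exponentially stable, uniformly for small $\Delta$ and large $T$. In (S) this holds because $E\Psi V=0$. In (P) it follows from Lemma~\ref{lem:iss} for the cost $\frac12|\cdot|^2$ with $\kappa=1$ and $\nu=0$, since $\Gamma\Psi=0$ makes $v\equiv0$ a solution for that cost.

In $\Sigma$, this system is forced by $B_cE\Gamma v$. So \eqref{apriori} gives, for some $c_0>0$ and every $t_1$,
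\begin{equation}
Y(t_1)+\|\mu(t_1)\|_\infty\le Ce^{-c_0t_1}+C_1\kappa. \label{slow}
\end{equation}
Choose $t_1$ and then $\kappa_0\in(0,\bar\kappa]$ so that this is at most $\varepsilon$ for $\kappa\le\kappa_0$. These speeds are now settled.

In the remaining steps $\kappa\in[\kappa_0,\bar\kappa]$, and constants may depend on $\kappa_0$. The time $t_1$ will be chosen anew in Step~7. The phrase ``for small $\Delta$'' refers to a threshold that may depend on $t_1$.

\subsubsection*{Step 4 (The energy budget)}
On $[0,t_1]$, \eqref{onestep} and \eqref{apriori} give $|x(t+\Delta)-x_1(t)|\le C_1\Delta^2$. They also give $|x_N(t)|\le C_1e^{-\theta T}\le C_1\Delta^2$. Thus $\|\delta\|\le C_1\Delta^2$ by \eqref{local}.

At time zero, \eqref{apriori} on $[0,1]$ gives $\|z(\Delta)-z(0)\|+\|\mu(\Delta)\|\le C\Delta$. The last claim of Lemma~\ref{lem:local}, together with $|z_{N-1}(0)|\le C\Delta^2$, gives $\|z(0)-Sz(0)\|\le C\Delta$. Hence $\cS(0)\le C\Delta^2$.

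Since $\|e^z\|\le C\cS^{1/2}+\|\delta\|$, Lemma~\ref{lem:diss} yields
\[
\dot\cS\le-\kappa_0\rho\|e^z\|^2+C_1\Delta^2(\cS+\Delta^4)^{1/2}.
\]
Dropping the first term and integrating gives $(\cS+\Delta^4)^{1/2}\le C\Delta+C_1\Delta^2$. Integrating again with the first term kept gives $\int_0^{t_1}\|e^z\|^2dt\le C\Delta^2+C_1\Delta^3$. Define
\[
\cD(s,t):=\frac1\Delta\sum_j\int_s^t|e^z_j(s')|^2ds'.
\]
We have shown that there is a constant $D$, \emph{independent of $t_1$}, such that
\begin{equation}
\cD(0,t_1)\le D\qquad\text{for small }\Delta. \label{budget}
\end{equation}
We will combine this with the telescoping identity
\begin{equation}
z_j(t)-z_{j+i}(t-i\Delta)=\sum_{l=0}^{i-1}e^z_{j+l}\big(t-(l+1)\Delta\big),\qquad t\ge i\Delta,\quad j+i\le N-1. \label{tele}
\end{equation}

\subsubsection*{Step 5 (Confinement of the multipliers)}
We claim that there is $\bar\tau$, independent of $t_1$, such that for small $\Delta$ some stage $k$ with $k\Delta\le\bar\tau$ satisfies
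\begin{equation}
|z_j(t)|\le\eta\quad\text{and}\quad\mu_j(t)=0\qquad\text{for all }j\ge k,\ t\in[0,t_1]. \label{confine}
\end{equation}

First let $k\ge1$ be any stage such that $|z_j(0)|<\eta$ for $j\ge k$. Let $t'\le t_1$ be maximal such that $|z_j|\le\eta$ on $[0,t']$ for all $j\ge k$, and put $X:=\max_{[0,t']}|x_k|$. By \eqref{mu}, $S^k\mu=0$ on $[0,t']$. By Lemma~\ref{lem:shift}, $S^kz$ then solves \eqref{primal} there with inputs $(y^{(k)},0)$. Comparison with the zero solution in Lemma~\ref{lem:gain} gives
\begin{equation}
|z_{k+j}(t)|\le Ce^{-\theta j\Delta}X+Ce^{-\theta k\Delta}+C_1\Delta^2,\qquad t\le t',\quad j\ge0. \label{tail}
\end{equation}
The constants do not depend on $k$. Fix $\tau\ge1$ so that the first one satisfies $Ce^{-\theta(\tau-1)}\le1/2$, and put $p:=\lceil\tau/\Delta\rceil$. Constants may now depend on $\tau$. Taking $j=p-1$ gives
\begin{equation}
|x_{k+p}(t)|\le\tfrac12X+Ce^{-\theta k\Delta}+C_1\Delta^2,\qquad t\le t'. \label{half}
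\end{equation}

We now choose $k$ where little energy is dissipated. Let $n_1$ be a large integer and $\bar\tau:=4n_1\tau$. For small $\Delta$ we have $T\ge\bar\tau+2$. The $n_1$ windows $\{ip,\dots,(i+1)p-1\}$ with $n_1\le i<2n_1$ are disjoint. By \eqref{budget}, one of them, say $J$, satisfies
\[
\sum_{j\in J}\int_0^{t_1}|e_j^z|^2dt\le\Delta D/n_1.
\]
Let $k-1$ be its first stage, so that $n_1\le k\Delta\le\bar\tau$. For large $n_1$, \eqref{apriori} at $t=0$ gives $|z_j(0)|<\eta$ for $j\ge k$, as required above.

Write $e^z_j=(e^u_j,e^x_j)$. The prediction model gives $e^x_j=Ae^x_{j-1}+Be^u_j$ for $1\le j\le N-2$. Hence $|e^x_j-e^x_{j-1}|\le C\Delta(|e^z_{j-1}|+|e^z_j|)$. A maximum is at most the mean plus the total variation, and $1\le p\Delta\le2\tau$. Therefore
\[
\varphi(t):=\max_{j\in J}|e^x_j(t)|\le C\Delta\sum_{j\in J}|e^z_j(t)|\le C\Big(\Delta\sum_{j\in J}|e^z_j(t)|^2\Big)^{1/2},
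\]
and so $\int_0^{t_1}\varphi^2dt\le C\Delta^2/n_1$.

Let $(p+1)\Delta\le t\le t'$ and $s\in[t-\Delta,t]$. The state part of \eqref{tele}, with $j=k-1$ and $i=p$, and the bound on $\dot z$ in \eqref{apriori} give
\[
|x_k(t)|\le C_1\Delta+|x_{k+p}(s-p\Delta)|+\sum_{l=1}^p\varphi(s-l\Delta).
\]
The average of the last sum over $s$ is
\[
\frac1\Delta\int_{t-(p+1)\Delta}^{t-\Delta}\varphi(s')\,ds'\le Cn_1^{-1/2}.
\]
For $t\le(p+1)\Delta\le3\tau$, we have instead $|x_k(t)|\le Ce^{-\theta n_1}$, by \eqref{apriori} on the fixed interval $[0,3\tau]$. Together with \eqref{half}, these bounds give
\[
X\le\tfrac12X+C\big(e^{-\theta n_1}+n_1^{-1/2}\big)+C_1\Delta.
\]
By \eqref{tail}, it follows that $|z_j|\le C(e^{-\theta n_1}+n_1^{-1/2})+C_1\Delta$ on $[0,t']$ for all $j\ge k$. Here $C$ depends on neither $n_1$ nor $t_1$. Fix $n_1$ so that the first term is at most $\eta/4$. For small $\Delta$ the whole bound is at most $\eta/2$. By continuity $t'=t_1$, which proves \eqref{confine}.

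\subsubsection*{Step 6 (A bound on the multipliers)}
Constants may now depend on $\bar\tau$. Let $j<k$, and apply \eqref{tele} with $i=k-j$. By \eqref{confine}, $|z_j(t)|\le\eta+\psi_j(t)$ on $[\bar\tau,t_1]$, where $\psi_j$ is the norm of the right-hand side of \eqref{tele}. The Cauchy--Schwarz inequality and $i\Delta\le\bar\tau$ give
\[
\int_s^t\psi_j^2\,ds'\le\bar\tau\,\cD(s-\bar\tau,t),\qquad\bar\tau\le s\le t\le t_1.
\]
Whenever $\mu_j\ne0$, inequality \eqref{mu} gives
\[
\ddt|\mu_j|\le\kappa(L\psi_j-b)\le\kappa\Big(\frac{L^2\psi_j^2}{2b}-\frac b2\Big).
\]
Integrate from the last zero of $\mu_j$ in $[s,t]$, or from $s$ if there is none. Since $\mu_j=0$ for $j\ge k$, we obtain
\begin{equation}
\|\mu(t)\|_\infty\le\max\big\{0,\ \|\mu(s)\|_\infty-\tfrac12\kappa_0b(t-s)\big\}+C\,\cD(s-\bar\tau,t). \label{drain}
\end{equation}
Take $s=\bar\tau$, and use \eqref{budget} and \eqref{apriori} on $[0,\bar\tau]$. This gives $\|\mu\|_\infty\le\bar\mu$ on $[0,t_1]$. Lemma~\ref{lem:iss} with $\varsigma=0$ then gives $Y\le\bar Y$ on $[0,t_1]$. The constants $\bar\mu$ and $\bar Y$ are independent of $t_1$.

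\subsubsection*{Step 7 (Capture)}
For a time $t_2>0$ and a positive integer $n_2$, put
\[
t_1:=n_2\Big(\bar\tau+\frac{2\bar\mu}{\kappa_0b}+t_2\Big),
\]
and divide $[0,t_1]$ into $n_2$ equal intervals. By \eqref{budget}, one of them, say $[s_0,s_1]$, has $\cD(s_0,s_1)\le D/n_2$. Inequality \eqref{drain} with $s=s_0+\bar\tau$ gives $\|\mu\|_\infty\le C/n_2$ on $[s_1-t_2,s_1]$. Applying Lemma~\ref{lem:iss} on this interval, we get
\[
Y(s_1)+\|\mu(s_1)\|_\infty\le C\bar Ye^{-\sigma\min\{1,\kappa_0\}t_2}+C/n_2.
\]
None of $C$, $\bar\tau$, $\bar\mu$, $\bar Y$ depends on $t_1$. We can therefore choose $t_2$ and $n_2$ so that the right-hand side is at most $\varepsilon$. This fixes $t_1$ and hence $C_1$. Finally, choose $\Delta_1$ so that all the requirements ``for small $\Delta$'' hold. The solution is then captured by time $t_1$. We take $t_*$ to be the larger of this time and the one from Step~3. \hfill$\blacksquare$

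\section{Proof of Theorem~\ref{thm:orig}}\label{app:orig}

Here constants may depend on $\Delta$, $N$, $\alpha$, $R$, and $\bar\kappa$, but not on $\beta$ or $\kappa$. With $\Gamma$ and $\Psi$ from (P), put
\[
h:=Hz+Vx,\qquad v:=\Gamma z,\qquad\bar z:=v+\Psi Vx,
\]
so that $z=\bar z-\Psi h$. Let $Y:=|x|+\|\bar z\|_\infty$ and $Z:=Y+\|\mu\|_\infty+|h|+|\lambda|$. The quantity $Z$ is a norm of the state of \eqref{plant}, \eqref{orig}.

Since $\Gamma H^\top=0$, the pair $(x,\bar z)$ satisfies the hypotheses of Lemma~\ref{lem:iss} with
\[
d=-B_cE\Psi h,\qquad\nu=\nabla f(z)-\nabla f(\bar z)+\nabla g(z)\mu.
\]
These inputs obey $|d|+\|\nu\|_\infty\le C(|h|+\|\mu\|_\infty)$. Next, $\lambda+\beta\dot\lambda=(\lambda+\beta h)/(1+\alpha\beta)$, the ratio $(1+2\alpha\beta)/(1+\alpha\beta)$ lies in $[1,2]$, and $HH^\top\succeq c_0I$ for some $c_0>0$. Differentiating $h$ therefore gives
\begin{equation}
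\ddt|h|\le-c_0\beta|h|+CZ. \label{fast}
\end{equation}

We first prove local stability. Let $\beta\ge2/c_0$ and
\[
\varsigma:=\min\big\{\sigma\min\{1,\kappa\},\ \alpha/(2+2\alpha\beta)\big\}.
\]
Suppose $\|\mu(0)\|_\infty\le b$. As long as $\|z\|_\infty\le\eta$, we have
\[
[\mu]_t\le Z(0),\quad[\lambda]_t\le Z(0)+\frac2\alpha[h]_t,\quad
[Y]_t\le C\big(Z(0)+[h]_t\big),\quad[h]_t\le Z(0)+\frac C\beta[Z]_t.
\]
These follow from \eqref{mu}, the equation for $\lambda$, Lemma~\ref{lem:iss}, and \eqref{fast}, respectively. For large $\beta$ they imply $[Z]_t\le CZ(0)$. Since $\|z\|_\infty\le CZ$, there is $\varepsilon'>0$, independent of $\beta$ and $\kappa$, such that solutions with $Z(0)\le\varepsilon'$ keep $\|z\|_\infty<\eta$ and converge exponentially. If there are no constraints $c$, no smallness of $Z(0)$ is needed and only Lemma~\ref{lem:iss} has been used. This proves the global statement.

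It remains to reach the set $Z\le\varepsilon'$. The cold-started solution of $\Sigma$ with the same $x(0)$ satisfies $Y+\|\mu\|_\infty\le\varepsilon'/2$ at some time $t_0\in[1,t_3]$, where $t_3$ does not depend on $\kappa$ or $x(0)$. This follows from \eqref{slow} for small $\kappa$ and from \eqref{decay} for the other speeds.

For \eqref{orig}, the term with $\beta$ in \eqref{fast} is nonpositive. Gronwall's inequality for $|x|+|v|+|\mu|+|h|+|\lambda|$ thus gives $Z\le C$ on $[0,t_3]$. On this interval, \eqref{fast} and $\lambda(0)=0$ then give
\[
|h(t)|\le Ce^{-c_0\beta t}+C/\beta,\qquad|\lambda(t)|\le C/\beta.
\]
The variables $(x,v,\mu)$ start at $(x(0),0,0)$. They solve the differential inclusion of $\Sigma$ with an additive error of size at most $C|h|$, whose integral over $[0,t_3]$ is at most $C/\beta$. The field is Lipschitz on bounded sets and the normal cone is monotone. By Gronwall's inequality, these variables stay within $C/\beta$ of the cold-started solution of $\Sigma$. Hence
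\[
Z(t_0)\le\varepsilon'/2+Ce^{-c_0\beta}+C/\beta\le\varepsilon'
\]
for all sufficiently large $\beta$. \hfill$\blacksquare$

\end{document}
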